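\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathrm H}
\newcommand{\II}{\mathrm I}
\newcommand{\EE}{\mathbb E\,}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cl}{\mathrm C_{\mathrm{linear}}}
\newcommand{\NN}{\mathcal N}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\ch}{char}

\title{The Largest Characteristic-Dependent Gap in the\\ Linear Capacity of Networks with $N$ Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

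\begin{abstract}
Let $P$ be a finite or co-finite set of primes that omits at least one prime. Pe\~na and Sarria constructed networks that are linearly solvable exactly over the finite fields with characteristic in $P$, and whose linear capacity over the other finite fields decays like a small negative power of the number $N$ of sources. We prove new characteristic-dependent linear rank inequalities and use them to lower this capacity to $O(\log N/N)$ for finite $P$, and to $O((\log N)^5/N)$ for co-finite $P$. No solvable network goes below $1/N$. When the rate in the characteristics of $P$ is allowed to exceed $1$, we find the extremal gap exactly. For every $N\ge2$ and $\varepsilon>0$, some network with $N$ sources has linear capacity at least $N-\varepsilon$ times larger in each characteristic in $P$ than in each characteristic outside $P$, and this ratio never exceeds $N$. The networks in both results are very large, and each source is demanded by many receivers.
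\end{abstract}

\noindent{\footnotesize\textbf{Subject Classification: 68P30}}

\section*{Introduction}

In network coding, the intermediate nodes of a network may combine the messages that they receive \cite{ACLY}. Linear combinations are enough when there is a single source \cite{LYC}. With several sources they are not, and the best rate of a linear code depends on the characteristic of its field \cite{DFZ}. This paper asks how large that dependence can be. Throughout, fields of scalars for codes are finite, and linear codes may have any vector dimension.

Upper bounds on linear capacity come from linear inequalities between the dimensions of sums of subspaces. Such an inequality is \emph{characteristic-dependent} if it is valid in some characteristics and false in others. Blasiak, Kleinberg and Lubetzky \cite{BKL} obtained the first examples from the Fano and non-Fano matroids. They amplified them to a gap $N^{\delta}$, for a fixed $\delta>0$, between the non-linear and linear capacities of networks with $N$ messages. They also raised the question of whether the gap can be linear. Further inequalities and networks appear in \cite{DFZ2,Fre,CZ,DR,PSL}. In particular, Freiling \cite{Fre} treated every finite or co-finite set of characteristics.

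In 2019, Pe\~na and Sarria \cite{PS} proved the theorem that we improve. For each finite or co-finite set $P$, they gave a sequence of networks that are linearly solvable exactly in the characteristics of $P$, and whose linear capacity in the other characteristics tends to $0$. Their $j$-th network has $N=(2m+3)^j$ sources, where $m\ge2$ depends on $P$. Its linear capacity is at least $((m+2)/(m+3))^j\ge N^{-0.12}$ over every field, so their construction cannot give a faster decay than this.

For scalar codes and two prescribed characteristics, Lubetzky and Stav \cite{LS} had obtained a gap $N^{1-o(1)}$ in index coding. Their argument extends to vector codes because the fractional Haemers bound is multiplicative \cite{BC}. This is the largest gap, as a function of $N$, that we know how to extract from the literature.

\medskip
\noindent\textbf{Organization and contributions.} Section 1 proves the inequalities (Theorem \ref{thm:ineq}). Section 2 applies them to networks. Let $P$ be finite or co-finite, and not the set of all primes.
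\begin{itemize}
\item For every large $N$, there is a network with $N$ sources that is linearly solvable exactly in the characteristics of $P$. Its linear capacity in the other characteristics is $O(\log N/N)$ if $P$ is finite, and $O((\log N)^5/N)$ if $P$ is co-finite (Theorem \ref{thm:solv}). This is optimal up to the logarithmic factors.
\item For every $N\ge2$, the supremum, over networks with $N$ sources, of the ratio between the linear capacities inside and outside $P$ is exactly $N$ (Theorem \ref{thm:main} and Corollary \ref{cor:exact}). The rate inside $P$ is here a large integer, not $1$. The same value $N$ follows for non-linear against linear codes (Corollary \ref{cor:nonlin}).
\end{itemize}
These networks have at least exponentially many nodes, and many receivers per source. To improve \cite{PS} also in terms of the number of nodes, we adapt the construction of \cite{LS}. For nonempty $P$, this gives index coding networks with $O(N)$ nodes that are solvable inside $P$ and have linear capacity $N^{-1+o(1)}$ outside $P$ (Proposition \ref{prop:index}).

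Several tools come from other subjects. The use of a matrix of large rank whose relevant parts have small rank is Razborov's method \cite{Raz}, applied to span programs and multilinear secret sharing in \cite{Gal,BBPT}. The idea of building such a matrix from a Nullstellensatz degree lower bound is due to Pitassi and Robere \cite{PR}; see also \cite{dR}. It was used to separate fields for span programs in \cite{PR,GKRS}. Tensor products are used to derive rank inequalities in \cite{Ber}. Our conditioning argument follows \cite{Mon,RT}, and the decoding rule of Theorem \ref{thm:main} comes from private information retrieval \cite{SRR}. What we add is an inequality whose comparison set is the same for all targets, and the networks that exploit it. We prove the degree bounds and the matrix construction in the form that we need.

\section{Characteristic-dependent rank inequalities}

All vector spaces have finite dimension. For subspaces $A$ and $X$ of a common space, write $\HH(A)=\dim A$ and $\II(A;X)=\dim(A\cap X)$. Conditioning on a subspace $Y$ means computing with the images in the quotient by $Y$. For a family $(W_v)$ and a set or tuple $S$ of indices, $W_S$ is the sum of the $W_v$ with $v$ in $S$. We also put
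\[
\Delta(A_0,\dots,A_t)=\sum_{l=0}^t\HH(A_l)-\HH(A_0+\dots+A_t).
\]
Finally, $[h]=\{1,\dots,h\}$, and $\one[\,\cdot\,]$ denotes an indicator.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $X_1,\dots,X_N$ form a direct sum, then $\sum_i\II(A;X_i)\le\HH(A)$.
\item[(b)] If $A\subseteq B+T$, then $\II(A;X)\le\II(B;X)+\HH(T)$.
\item[(c)] $\Delta(A_0,\dots,A_t)=\II(A_t;A_0+\dots+A_{t-1})+\Delta(A_0,\dots,A_{t-1})$. Moreover, $\Delta$ is non-negative and monotone in each argument.
\end{enumerate}
\end{lem}

\begin{proof}
In (a), the spaces $A\cap X_i$ form a direct sum inside $A$. In (b), the quotient $((B+T)\cap X)/(B\cap X)$ embeds in $(B+T)/B$. The identity in (c) is the dimension formula, and the rest follows by induction and the symmetry of $\Delta$.
\end{proof}

\noindent\textbf{Charged graphs.} We work with two kinds of \emph{basic} sets of primes. Each comes with a ring $\Gamma$ and a finite subset $\Sigma\subseteq\Gamma$.
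\begin{itemize}
\item Type I: $P$ is the set of prime divisors of an integer $m\ge2$, and $\Gamma=\Sigma=\Z/m\Z$.
\item Type II: $P$ is the set of all primes except one prime $p$, and $\Gamma=\Z$, $\Sigma=\{0,1\}$.
\end{itemize}
In both cases there is a ring homomorphism $\Gamma\to\F$ whenever $\ch\F\in P$. Put $\Sigma^*=\Sigma\setminus\{0\}$ and $w=|\Sigma^*|$. Constants in $O(\cdot)$ depend only on $P$.

\begin{defn}
A \emph{charged graph} is a loopless directed graph $G=(V,E)$, with at most three edges at each vertex, together with charges $b_a\in\Gamma$ for $a\in V$. Its \emph{total charge} is $\sum_a b_a$. Let $E(a)$ be the set of edges at $a$. The \emph{defect} of $z\in\Sigma^E$ at $a$ is
\[
\partial z(a)=b_a+\sum_{e\in E(a)}\pm z_e .
\]
Here and below, the sign is $+$ for edges entering $a$ and $-$ for edges leaving $a$. A \emph{$d$-design} over $\F$ is a function $\mu:\Sigma^E\to\F$ with $\sum_z\mu(z)=1$ such that
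\begin{equation}\label{eq:design}
\sum_{z:\ \partial z(a)\ne0}\mu(z)f(z)=0
\end{equation}
for every $a\in V$ and every $f:\Sigma^E\to\F$ that depends on at most $d$ coordinates.
\end{defn}

The defects always add up to the total charge. A design hides them from all tests on few coordinates. The next lemma is a form of the known degree lower bound for Tseitin systems modulo $m$ \cite{BGIP}.

\begin{lem}\label{lem:I}
Let $P$ be of type I and $d\ge2$. There is a charged graph with $O(d)$ vertices and total charge $1$ that has a $d$-design over every field whose characteristic does not divide $m$.
\end{lem}

\begin{proof}
There is a constant $\kappa>0$ such that, for every large even $s$, some cubic graph on $s$ vertices has at least $\kappa|T|$ edges leaving each vertex set $T$ with $|T|\le s/2$ \cite{Bol}. Take such a graph $G$ with $s>2(d+3)/\kappa$ and $s=O(d)$, and orient it arbitrarily. Give charge $1$ to one vertex and charge $0$ to the others.

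Let $S\subseteq E$ with $|S|\le d+3$. Then $G-S$ has a component $V_S$ with more than $s/2$ vertices. Otherwise, summing the expansion bound over the components would give $2|S|\ge\kappa s$.

Let $\mathcal Z_a$ be the set of all $z$ with defect $1$ at $a$ and defect $0$ elsewhere. Since $G$ is connected, $|\mathcal Z_a|=m^{|E|-s+1}$, which is invertible in $\F$. For a function $f$ of the coordinates in $S$, let $L_S(f)$ be its average over $\mathcal Z_a$, where $a\in V_S$. This does not depend on $a$. Indeed, adding a unit flow along a path from $a$ to $a'$ in $G-S$ is a bijection $\mathcal Z_a\to\mathcal Z_{a'}$ that preserves the coordinates in $S$. If $S'\subseteq S$, then $V_S\subseteq V_{S'}$, so $L_S$ extends $L_{S'}$.

The functions $\one[z|_S=\alpha]$, with $S\subseteq E$ and $\alpha\in(\Sigma^*)^S$, form a basis of the functions on $\Sigma^E$. Those with $S\subseteq S_0$ span the functions of $z|_{S_0}$. Hence all the $L_S$ have a common linear extension $f\mapsto\sum_z\mu(z)f(z)$, and $\sum_z\mu(z)=1$.

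To check \eqref{eq:design}, let $S$ consist of $E(a)$ and the coordinates on which $f$ depends. The vertex $a$ is isolated in $G-S$, so $a\notin V_S$. Thus $L_S$ averages only over vectors with $\partial z(a)=0$.
\end{proof}

For type II we hide a charge that is a power of $p$, a phenomenon found by Beame and Riis \cite{BR} for the pigeonhole principle. We use Schur--Weyl duality over an infinite field $\mathbb K$ of any characteristic \cite{DP}: every endomorphism of $(\mathbb K^2)^{\otimes\ell}$ that commutes with $\mathrm{GL}_2(\mathbb K)$ is a linear combination of permutations of the factors.

\begin{lem}\label{lem:avg}
Let $q>1$ be a power of $p$ and $\ell=2q-1$. There is a function $\nu$ from the symmetric group on $[\ell]$ to $\F_p$, with $\sum_\pi\nu(\pi)=1$, such that
\[
\sum_\pi\nu(\pi)\,\one[J\subseteq\pi(Q)]=0
\]
for all $Q,J\subseteq[\ell]$ with $|Q|=q$ and $1\le|J|<q$.
\end{lem}

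\begin{proof}
Index the standard basis of $(\mathbb Q^2)^{\otimes\ell}$ by the subsets of $[\ell]$. The operator $\frac1{\ell!}\sum_\pi\pi$ has entry $\binom{\ell}{j}^{-1}$ between any two sets of size $j$, and entry $0$ between sets of different sizes. By Lucas' theorem, no $\binom{2q-1}{j}$ with $0\le j\le\ell$ is divisible by $p$. So the operator can be reduced modulo $p$.

It commutes with the $\ell$-th tensor power of a $2\times2$ matrix of indeterminates. Its reduction therefore commutes with $\mathrm{GL}_2(\overline{\F}_p)$, and equals $\sum_\pi\nu(\pi)\pi$ for some coefficients $\nu(\pi)$. These solve a linear system over $\F_p$, so we can take them in $\F_p$.

The entry at the empty set gives $\sum_\pi\nu(\pi)=1$. With $j=|J|$, the sum in the statement equals $\binom{\ell}{q}^{-1}\binom{2q-1-j}{q-1}$. This is $0$ modulo $p$ by Lucas' theorem, because $2q-1-j\not\equiv q-1\pmod q$.
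\end{proof}

\begin{lem}\label{lem:II}
Let $P$ be of type II and $d\ge2$. There is a charged graph with $O(d^2\log d)$ vertices that has a $d$-design over every field of characteristic $p$. Its total charge is a power of $p$, and its vertices of degree $3$ have charge $0$.
\end{lem}

\begin{proof}
Let $q$ be the least power of $p$ greater than $d+1$, and let $\ell=2q-1$. The Bene\v s network \cite{Ben} is a directed acyclic graph with $O(\ell\log\ell)$ vertices and in- and out-degrees at most $2$. It has $\ell$ designated inputs and outputs, and for each permutation $\pi$ it contains vertex-disjoint paths from input $j$ to output $\pi(j)$, $j\in[\ell]$. After splitting vertices and attaching pendant edges, all degrees are at most $3$, and inputs and outputs have degree $1$. Fix one system of paths for each $\pi$.

Form $G$ from $d+2$ copies in series, identifying the outputs of each copy with the inputs of the next. Give charge $1$ to $q$ inputs of the first copy, and charge $0$ to all other vertices. Permutations $\pi_1,\dots,\pi_{d+2}$ determine $\ell$ disjoint paths through $G$. Let $z(\pi_1,\dots,\pi_{d+2})\in\{0,1\}^E$ mark the edges of the $q$ paths that start at charged vertices. Define $\mu(z)$ as the sum of $\prod_i\nu(\pi_i)$ over all tuples that produce $z$. Then $\sum_z\mu(z)=1$.

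On the support of $\mu$, defects occur only at the outputs of the last copy. At such an output the defect is $z_e$, where $e$ is its only edge. Every function on $\{0,1\}^d$ is a multilinear polynomial. So it suffices to prove
\[
\sum_z\mu(z)\prod_{e\in S}z_e=0
\]
whenever $|S|\le d+1$ and $S$ contains an edge of the last copy.

Some copy $i<d+2$ has no edge in $S$. Fix all permutations except $\pi_i$. This fixes the values $z_e$ in the earlier copies, and the set $Q$ of the $q$ inputs of copy $i$ that lie on marked paths. For an edge $e$ in a later copy, either $z_e=0$ for every $\pi_i$, or $z_e=\one[j_e\in\pi_i(Q)]$ for a fixed index $j_e$. The product is thus a constant times $\one[J\subseteq\pi_i(Q)]$, with $1\le|J|<q$. Its sum against $\nu(\pi_i)$ vanishes by Lemma \ref{lem:avg}.
\end{proof}

\noindent\textbf{From a design to a matrix.} Given a charged graph and $d$, put
\[
h=\max\{2,\lceil 9w|E|/d\rceil\},\qquad \Xi=[h]^{\Sigma^*}.
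\]
For $\xi,\eta\in\Xi$, let $\gamma(\xi,\eta)=\alpha$ if $\xi$ and $\eta$ differ in the coordinate $\alpha\in\Sigma^*$ and in no other. In all other cases let $\gamma(\xi,\eta)=0$. For $x,y\in\Xi^E$, define $\gamma(x,y)\in\Sigma^E$ edge by edge.

\begin{lem}\label{lem:matrix}
If $G$ has a $d$-design over $\F$, then there are matrices $M\ne0$ and $M_a$ $(a\in V)$ over $\F$, with rows and columns indexed by $\Xi^E$, such that
\begin{enumerate}
\item[(i)] $M(x,y)=M_a(x,y)$ whenever $\gamma(x,y)$ has nonzero defect at $a$;
\item[(ii)] $\rk M_a\le2^{-d}\rk M$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\alpha\in\Sigma^*$, let $J_\alpha$ act on $\F^\Xi=(\F^h)^{\otimes w}$ as the all-ones matrix on the factor $\alpha$ and as the identity on the other factors. Put $K_0=\mathrm{Id}$ and $K_\alpha=\mathrm{Id}-J_\alpha$. For every $\alpha\in\Sigma$, the entry $K_\alpha(\xi,\eta)$ can be nonzero only if $\gamma(\xi,\eta)=\alpha$. Hence (i) holds for
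\[
M=\sum_z\mu(z)\bigotimes_{e\in E}K_{z_e},\qquad
M_a=\sum_{z:\ \partial z(a)\ne0}\mu(z)\bigotimes_{e\in E}K_{z_e}.
\]
For $S\subseteq E$ and $\alpha\in(\Sigma^*)^S$, let $J_{S,\alpha}$ be the tensor product of $J_{\alpha_e}$ for $e\in S$ and of identities for $e\notin S$. Its rank is $h^{w|E|-|S|}$, and
\[
\bigotimes_eK_{z_e}=\sum_{S,\alpha}(-1)^{|S|}\,\one[z|_S=\alpha]\,J_{S,\alpha}.
\]
Put $\lambda=w|E|/h\le d/9$. By \eqref{eq:design}, only terms with $|S|>d$ survive in $M_a$. Therefore
\[
h^{-w|E|}\rk M_a\le\sum_{j>d}\binom{|E|}{j}\Big(\frac wh\Big)^j\le\sum_{j>d}\frac{\lambda^j}{j!}\le4^{-d}\exp(4\lambda).
\]
Now consider the tensor product of the sum-zero subspaces of all $w|E|$ factors $\F^h$. Every $J_{S,\alpha}$ with $S\neq\emptyset$ vanishes on it, so $M$ is the identity on it. Thus
\[
h^{-w|E|}\rk M\ge(1-1/h)^{w|E|}\ge\exp(-2\lambda).
\]
Since $\exp(6\lambda)\le\exp(2d/3)\le2^d$, we obtain (ii).
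\end{proof}

\noindent\textbf{The inequalities.} All random objects below take finitely many values. An expectation is then a finite linear combination of ranks. The essential point of the next theorem is that $\beta$ does not depend on $D$, and the law of $B$ does not depend on the target $g$.

\begin{thm}\label{thm:ineq}
Let $P$ be a basic set and $0<\varepsilon<1/2$. There are positive integers $c$ and $\beta$, with $c$ divisible by no prime of $P$ and
\[
\beta=O(\log(1/\varepsilon))\ \text{ in type I},\qquad \beta=O((\log(1/\varepsilon))^5)\ \text{ in type II},
\]
for which the following holds. For every $D\ge1$ and every finite set $\mathcal G\subseteq\Gamma^D$ there are
\begin{itemize}
\item for each $g\in\mathcal G$, a random tuple $A(g)$ of vectors in $\Gamma^D$ whose sum is always $cg$;
\item a random set $B\subseteq\Gamma^D$ with $|B|\le\beta$;
\item weights $\varepsilon_{g,v}\ge0$, finitely many of them nonzero, with $\sum_v\varepsilon_{g,v}\le\varepsilon$ for each $g$,
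\end{itemize}
such that
\begin{equation}\label{eq:ineq}
\EE\II(W_{A(g)};X)\le\EE\II(W_B;X)+\sum_v\varepsilon_{g,v}\HH(W_v)
\end{equation}
for all $g\in\mathcal G$ and all subspaces $X$ and $W_v$ $(v\in\Gamma^D)$ of a vector space over a finite field $\F$ with $\ch\F\notin P$.
\end{thm}

\begin{proof}
\emph{Parameters.} Take the graph of Lemma \ref{lem:I} or \ref{lem:II}, and let $c$ be its total charge, which is $1$ or a power of $p$. Let $\mathcal U$ be the set of pairs $u=(a,\xi)$ with $a\in V$ and $\xi\in\Xi^{E(a)}$. For $y\in\Xi^E$, put
\[
\mathcal U_y=\Big\{(a,\xi)\in\mathcal U:\ b_a+\sum_{e\in E(a)}\pm\gamma(\xi_e,y_e)=0\Big\}.
\]
We have $|\mathcal U|\le|V|h^{3w}$, which is polynomial in $d$. Choose $d=O(\log(1/\varepsilon))$ so that $2^{-d}|\mathcal U|\le\varepsilon/2$.

In type I we have $h=O(1)$, and we take $\beta=|\mathcal U|=O(d)$. In type II we have $h=O(d\log d)$. If $a$ has degree $3$ and $(a,\xi)\in\mathcal U_y$, then $\xi_e=y_e$ for some $e$, since a sum of three terms $\pm1$ is not $0$. We take $\beta=3h^2|V|=O(d^4(\log d)^3)$. In both types, $|\mathcal U_y|\le\beta$ for every $y$.

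\emph{The random sets.} Choose independent vectors $r_{e,\eta}$, for $e\in E$ and $\eta\in\Xi$, uniformly from a finite set $\Omega\subseteq\Gamma^D$. In type I take $\Omega=\Gamma^D$. In type II take a large box, specified below. For $u=(a,\xi)$, put
\[
v_g(r,u)=b_ag+\sum_{e\in E(a)}\pm r_{e,\xi_e}.
\]
For $x,y\in\Xi^E$, put
\[
A_x(g)=\big(v_g(r,(a,x|_{E(a)}))\big)_{a\in V},\qquad
B_y(g)=\{v_g(r,u):u\in\mathcal U_y\}.
\]
The entries of $A_x(g)$ add up to $cg$, since each $r_{e,x_e}$ occurs once with each sign. The law of $A_x(g)$ does not depend on $x$, and this defines $A(g)$.

The law of $B_y(g)$ does not depend on $y$. Indeed, coordinatewise permutations of $[h]$ act transitively on $\Xi$ and preserve $\gamma$, and applying one on each edge only permutes the variables $r_{e,\eta}$. Write $B(g)$ for a set with this law, and let $B=B(0)$.

Fix $y$ and put $r'_{e,\eta}=r_{e,\eta}-\gamma(\eta,y_e)g$. The definition of $\mathcal U_y$ gives
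\[
v_g(r,u)=v_0(r',u)\qquad\text{for all }u\in\mathcal U_y.
\]
In type I, $r'$ has the same law as $r$. In type II there are only finitely many shifts to consider. We take the box so large that each of them changes the law of $r$ by at most $\varepsilon/(2\beta)$ in total variation. In both types, the laws of $B(g)$ and $B$ are then at distance at most $\varepsilon/(2\beta)$ for every $g\in\mathcal G$.

\emph{A tensor inequality.} Let $\ch\F\notin P$, and take $M$ and $M_a$ from Lemma \ref{lem:matrix}. Let $\rho=\rk M$, and choose an invertible $\rho\times\rho$ submatrix with row set $\mathcal R$ and column set $\mathcal C$. Its rows $m_x$, $x\in\mathcal R$, form a basis of $\F^{\mathcal C}$. Let $(e_y)$ be the standard basis. Let $T_a\subseteq\F^{\mathcal C}$ be spanned by the rows of $M_a$ restricted to $\mathcal C$, so that $\dim T_a\le2^{-d}\rho$.

Fix $g$ and $r$, and consider the spaces
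\[
\mathbf A=\bigoplus_{x\in\mathcal R}W_{A_x(g)}\otimes m_x,\qquad
\mathbf B=\bigoplus_{y\in\mathcal C}W_{B_y(g)}\otimes e_y,\qquad
\mathbf T=\sum_{u=(a,\xi)\in\mathcal U}W_{v_g(r,u)}\otimes T_a.
\]
If $u=(a,x|_{E(a)})$, Lemma \ref{lem:matrix}(i) shows that
\[
m_x\in T_a+\operatorname{span}\{e_y:u\in\mathcal U_y\}.
\]
Hence $W_{v_g(r,u)}\otimes m_x\subseteq\mathbf B+\mathbf T$. This holds for all $a$ and $x$, so $\mathbf A\subseteq\mathbf B+\mathbf T$.

Apply Lemma \ref{lem:basic}(b) with the subspace $X\otimes\F^{\mathcal C}$. Since $(m_x)$ and $(e_y)$ are bases, its intersections with $\mathbf A$ and $\mathbf B$ can be computed summand by summand. We get
\[
\frac1\rho\sum_{x\in\mathcal R}\II(W_{A_x(g)};X)\le\frac1\rho\sum_{y\in\mathcal C}\II(W_{B_y(g)};X)+2^{-d}\sum_{u\in\mathcal U}\HH(W_{v_g(r,u)}).
\]
Now average over $r$. The first two terms become $\EE\II(W_{A(g)};X)$ and $\EE\II(W_{B(g)};X)$. The last becomes a non-negative combination of the $\HH(W_v)$ with total weight at most $\varepsilon/2$. Finally,
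\[
\EE\II(W_{B(g)};X)-\EE\II(W_B;X)\le\sum_S\big(\Pr[B(g)=S]-\Pr[B=S]\big)^+\sum_{v\in S}\HH(W_v),
\]
and this combination also has total weight at most $\varepsilon/2$. Neither combination depends on $\F$. Their sum gives the weights in \eqref{eq:ineq}.
\end{proof}

\begin{rem}
The hypothesis on the characteristic is necessary. Suppose that $\ch\F\in P$, that $D\ge2\beta$, and that $\mathcal G$ contains the unit vectors $e_1,\dots,e_D$. Let $W_v$ be spanned by the image of $v$ in $\F^D$. For $g=e_i$ and $X=\langle e_i\rangle$, the left side of \eqref{eq:ineq} is $1$. By Lemma \ref{lem:basic}(a), for some $i$ the right side is at most $\beta/D+\varepsilon<1$.
\end{rem}

In the characteristics of $P$, two independent samples of $A(g)$ both span $g$. The next result says that in the other characteristics, independent samples have almost nothing in common after conditioning on one small random subspace.

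\begin{prop}\label{prop:indep}
In the setting of Theorem \ref{thm:ineq}, let $\ch\F\notin P$, let $\HH(W_v)\le n$ for all $v$, and let $t,T\ge1$ be integers. There is a random subspace $Z$, with $\HH(Z)\le Tt\beta n$, that has the following property. For every fixed subspace $Y$ and all $g_0,\dots,g_t\in\mathcal G$,
\[
\EE\Delta(W_{A_0},\dots,W_{A_t}\mid Y+Z)\le\Big((t+1)\varepsilon+\frac{t\beta}{T}\Big)n,
\]
where $A_l$ has the law of $A(g_l)$, and $A_0,\dots,A_t,Z$ are independent.
\end{prop}

\begin{proof}
Let $Z_1,\dots,Z_T$ be independent, each a sum of $t$ independent copies of $W_B$. Choose $\tau$ uniformly and independently from $\{0,\dots,T-1\}$, and put $Z=Z_1+\dots+Z_\tau$. Let $B_0,\dots,B_t$ be further independent copies of $B$.

Replace $A_l$ by $B_l$, one index at a time. By Lemma \ref{lem:basic}(c), $\Delta$ depends on its $l$-th argument only through the mutual information with the sum of the other arguments. Fix these and $Z$, and apply \eqref{eq:ineq} in the quotient by $Y+Z$. After $t+1$ steps we have
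\[
\EE\Delta(W_{A_0},\dots,W_{A_t}\mid Y+Z)\le\EE\Delta(W_{B_0},\dots,W_{B_t}\mid Y+Z)+(t+1)\varepsilon n.
\]
For each $l$, the chain rule gives
\[
\sum_{j=0}^{T-1}\II(W_{B_l};Z_{j+1}\mid Y+Z_1+\dots+Z_j)\le\HH(W_{B_l})\le\beta n.
\]
The space $\sum_{l'\ne l}W_{B_{l'}}$ has the same law as $Z_{j+1}$, and each of the two is independent of $(B_l,Z_1,\dots,Z_j)$. Hence
\[
\EE\II\Big(W_{B_l};\sum_{l'\ne l}W_{B_{l'}}\Bigm|Y+Z\Big)\le\frac{\beta n}{T}.
\]
By Lemma \ref{lem:basic}(c), $\Delta(W_{B_0},\dots,W_{B_t}\mid Y+Z)$ is at most a sum of $t$ such mutual informations.
\end{proof}

\section{Network coding}

We use the model of \cite{PS}. A \emph{network} is a finite directed acyclic graph with sources, intermediate nodes and receivers. Sources have no incoming edges, and receivers have no outgoing edges. Each receiver demands one source, and several receivers may demand the same source.

In a \emph{$(k,n)$-solution}, every source emits a message of $k$ symbols. Every intermediate node computes $n$ symbols from its inputs and emits them on all its outgoing edges. Every receiver recovers the message that it demands. The \emph{capacity} $\mathrm C(\NN)$ is the supremum of $k/n$ over all solutions and alphabets, and $\Cl^\F(\NN)$ is the supremum over $\F$-linear solutions. A network is \emph{linearly solvable} over $\F$ if it has a linear $(k,k)$-solution for some $k$, and \emph{scalar} linearly solvable if one can take $k=1$.

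A linear $(k,n)$-solution with $N$ sources gives subspaces of the space of linear forms on $\F^{Nk}$. Source $i$ gives a space $X_i$ of dimension $k$, and the $X_i$ form a direct sum. An intermediate node gives a space of dimension at most $n$, contained in the sum of the spaces of its inputs. For a receiver that demands source $i$, the sum of the spaces of its inputs contains $X_i$.

The standard time-sharing argument limits every possible gap.

\begin{prop}\label{prop:time}
For every network $\NN$ with $N$ sources and every finite field $\F$, we have $\Cl^\F(\NN)\ge\mathrm C(\NN)/N$.
\end{prop}

\begin{proof}
Let $f$ be the least number of intermediate nodes whose removal separates some receiver from the source that it demands. If no such set exists, both capacities are infinite. Otherwise, fixing all other messages shows that $\mathrm C(\NN)\le f$.

By Menger's theorem and the linear multicast theorem \cite{LYC}, each source alone can send $f$ symbols to all its receivers, with one symbol per node, over any sufficiently large field. Take such an extension of $\F$, of degree $j$, and run the $N$ codes side by side. This is an $\F$-linear $(fj,Nj)$-solution.
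\end{proof}

\noindent\textbf{Reduction to basic sets.} From now on, $P$ is a finite or co-finite set of primes other than the set of all primes. It is a finite intersection of basic sets. A nonempty finite set has type I, and the empty set is the intersection of the type I sets $\{2\}$ and $\{3\}$. A co-finite set is an intersection of sets of type II.

The \emph{union} of networks with $N$ sources is obtained by identifying their $i$-th sources for each $i$ and keeping everything else disjoint. A $(k,n)$-solution of the union is the same as a $(k,n)$-solution of every part. It is therefore enough to construct networks for the basic sets, with a common rate in the favourable characteristics.

\medskip
\noindent\textbf{Applications.} We first improve the decay in the theorem of \cite{PS}.

\begin{thm}\label{thm:solv}
Let $P$ be a finite or co-finite set of primes, not the set of all primes. For every sufficiently large $N$ there is a network $\NN$ with $N$ sources such that, for every finite field $\F$:
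\begin{enumerate}
\item[(i)] if $\ch\F\in P$, then $\NN$ is scalar linearly solvable over $\F$;
\item[(ii)] if $\ch\F\notin P$, then
\[
\frac1N\le\Cl^\F(\NN)\le
\begin{cases}
O(\log N/N)&\text{if $P$ is finite},\\
O((\log N)^5/N)&\text{if $P$ is co-finite}.
\end{cases}
\]
\end{enumerate}
The constants depend only on $P$. In particular, $\NN$ is linearly solvable over $\F$ if and only if $\ch\F\in P$.
\end{thm}

\begin{proof}
We may assume that $P$ is basic. Apply Theorem \ref{thm:ineq} with $\varepsilon=1/N$, $D=N$ and $\mathcal G=\{e_1,\dots,e_N\}$. Create an intermediate node for each vector $v$ that occurs in a possible value of some $A(e_i)$, and feed it from all sources. For each $i$ and each possible value $A$ of $A(e_i)$, create a receiver that demands source $i$ and is fed by the nodes in $A$.

Let $\ch\F\in P$, and let $x\in\F^N$ be the vector of messages. Node $v$ emits $v\cdot x$. The receiver $(i,A)$ adds the symbols indexed by the entries of $A$ and obtains $cx_i$. Since $c\ne0$ in $\F$, this proves (i).

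Let $\ch\F\notin P$, and take a linear $(k,n)$-solution. Let $W_v$ be the space of node $v$, with $W_v=0$ if $v$ is not a node. We always have $X_i\subseteq W_{A(e_i)}$, so \eqref{eq:ineq} gives
\[
k\le\EE\II(W_B;X_i)+n/N\qquad(i\in[N]).
\]
The law of $B$ is the same for all $i$. Summing and using Lemma \ref{lem:basic}(a), we get
\[
Nk\le\EE\HH(W_B)+n\le(\beta+1)n.
\]
This is the upper bound. For the lower bound, let every intermediate node forward all $N$ messages.
\end{proof}

The factor $\beta$ is lost because the comparison set $B$ has up to $\beta$ nodes. We now add a second layer of nodes, which compresses each tuple $A(g)$ into a single node. The size of $B$ then enters only through the conditioning space of Proposition \ref{prop:indep}, whose cost is shared among many tuples.

\begin{thm}\label{thm:main}
Let $P$ be a finite or co-finite set of primes, not the set of all primes, and let $N\ge2$ and $t\ge1$ be integers. There are an integer $K\ge1$ and a network $\NN$ with $N$ sources such that, for every finite field $\F$:
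\begin{enumerate}
\item[(i)] if $\ch\F\in P$, then $\NN$ has a linear $(Kt,1)$-solution over $\F$;
\item[(ii)] if $\ch\F\notin P$, then $\Cl^\F(\NN)\le K(t+3)/N$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\varepsilon=1/(6N(t+1))$. Let $\beta$ be the largest of the values given by Theorem \ref{thm:ineq} for the basic sets that define $P$, and put
\[
T=6Nt\beta,\qquad K=Tt\beta,\qquad D=NKt.
\]
These choices are not circular, because $\beta$ does not depend on $D$. With $K$ fixed, we may assume that $P$ is basic.

\emph{The network.} Write the unit vectors of $\Gamma^D$ as $e_{i,j,l}$, with $i\in[N]$, $j\in[K]$ and $l\in[t]$, and put $e_{i,j,0}=0$. Let $\Theta=\Gamma^D$ in type I, and let $\Theta$ be a box with $1/\varepsilon$ points on each side in type II. Translation by a unit vector changes the uniform law on $\Theta$ by at most $\varepsilon$ in total variation. Apply Theorem \ref{thm:ineq} to the set $\mathcal G$ of all $g+e_{i,j,l}$ with $g\in\Theta$ and $0\le l\le t$.
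\begin{itemize}
\item The first layer has a node for each vector $v$ that occurs in a possible value of some $A(g)$, $g\in\mathcal G$. It is fed by all sources.
\item The second layer has a node $(g,A)$ for each $g\in\mathcal G$ and each possible value $A$ of $A(g)$. It is fed by the first-layer nodes in $A$. We call $g$ its \emph{target}.
\item Choose $i\in[N]$ and $g_1,\dots,g_K\in\Theta$. For each $j\in[K]$ and $0\le l\le t$, choose a second-layer node with target $g_j+e_{i,j,l}$. For every such set of choices there is a receiver that is fed by the chosen nodes and demands source $i$.
\end{itemize}

\emph{Proof of (i).} The message of source $i$ is $(x_{i,j,l})_{j\in[K],\,l\in[t]}$, and together the messages form $x\in\F^D$. The first-layer node $v$ emits $v\cdot x$. The node $(g,A)$ adds the symbols indexed by $A$, divides by $c$, and emits $g\cdot x$. A receiver recovers $x_{i,j,l}$ as $(g_j+e_{i,j,l})\cdot x-g_j\cdot x$.

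\emph{Proof of (ii).} Take a linear $(k,n)$-solution. Let $W_v$ be the space of the first-layer node $v$, with $W_v=0$ if there is no such node. The space of the node $(g,A)$ has dimension at most $n$ and lies in $W_A$. Let $Z$ be the random subspace of Proposition \ref{prop:indep}, independent of all choices below. Then $\HH(Z)\le Kn$.

Given $t+1$ targets, sample a tuple $A(g)$ independently for each target $g$. We call the spaces $(U_0,\dots,U_t)$ of the resulting second-layer nodes a \emph{block}. We choose the targets in one of two ways. In an \emph{$(i,j)$-block} they are $g+e_{i,j,l}$, $0\le l\le t$, for a single uniform $g\in\Theta$. In a \emph{reference block} they are $t+1$ independent uniform elements of $\Theta$.

Condition on the targets, and use Proposition \ref{prop:indep} and the monotonicity of $\Delta$. For either kind of block and every fixed subspace $Y'$, we obtain
\[
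0\le\sum_{l=0}^t\EE\HH(U_l\mid Y'+Z)-\EE\HH(U_0+\dots+U_t\mid Y'+Z)\le\frac n{3N}.
\]
The law of $U_0$ is the same for both kinds. For $l\ge1$, the two laws of $U_l$ are at distance at most $\varepsilon$. So the two values of $\sum_l\EE\HH(U_l\mid Y'+Z)$ differ by at most $t\varepsilon n\le n/(6N)$. If $(U_l)$ is an $(i,j)$-block and $(U'_l)$ is a reference block, it follows that
\begin{equation}\label{eq:block}
\Big|\EE\HH\Big(\sum_lU_l\Bigm|Y'+Z\Big)-\EE\HH\Big(\sum_lU'_l\Bigm|Y'+Z\Big)\Big|\le\frac n{2N}.
\end{equation}

Let $R_i$ be the sum of all spaces in independent $(i,j)$-blocks, one for each $j\in[K]$. These are the inputs of a receiver that demands source $i$, so $X_i\subseteq R_i$ always. Let $R$ be the sum of all spaces in $K$ independent reference blocks. Its law does not depend on $i$, and $\HH(R)\le K(t+1)n$.

Fix a subspace $Y$, and pass from $R_i$ to $R$ by replacing one block at a time. At each step let $S$ be the sum of the other $K-1$ blocks. For the sum $U$ of the block being replaced,
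\[
\HH(S+U\mid Y+Z)=\HH(S\mid Y+Z)+\HH(U\mid Y+S+Z).
\]
The first term does not change. Since $S$, $U$ and $Z$ are independent, we can condition on $S$ and apply \eqref{eq:block} to the second term, with $Y'=Y+S$. After $K$ steps,
\begin{equation}\label{eq:hybrid}
\big|\EE\HH(R_i\mid Y+Z)-\EE\HH(R\mid Y+Z)\big|\le\frac{Kn}{2N}.
\end{equation}

Put $Y_i=X_1+\dots+X_i$ and $Y_0=0$. Using $X_i\subseteq R_i$, and then \eqref{eq:hybrid} twice, we find
\begin{align*}
\EE\HH(X_i\mid Y_{i-1}+Z)&=\EE\HH(R_i\mid Y_{i-1}+Z)-\EE\HH(R_i\mid Y_i+Z)\\
&\le\EE\HH(R\mid Y_{i-1}+Z)-\EE\HH(R\mid Y_i+Z)+\frac{Kn}N.
\end{align*}
Sum over $i$. The left sides add up to $\EE\HH(Y_N\mid Z)\ge Nk-Kn$. The right sides telescope to at most $K(t+1)n+Kn$. Hence $Nk\le K(t+3)n$.
\end{proof}

\begin{cor}\label{cor:exact}
Let $P$ be as in Theorem \ref{thm:main} and $N\ge2$. Then
\[
\sup_{\NN}\ \inf_{\substack{\ch\F\in P\\ \ch\F'\notin P}}\ \frac{\Cl^{\F}(\NN)}{\Cl^{\F'}(\NN)}=N,
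\]
provided that $P$ is nonempty, so that there are fields to compare. Here $\F$ and $\F'$ are finite fields, and $\NN$ ranges over the networks with $N$ sources and finite positive capacity.
\end{cor}

\begin{proof}
Theorem \ref{thm:main} gives a ratio of at least $Nt/(t+3)$ for every $t$. Proposition \ref{prop:time} shows that no ratio exceeds $N$.
\end{proof}

\begin{rem}
Suppose that intermediate nodes may have fractional capacity, and give each of them capacity $1/(Kt)$ in Theorem \ref{thm:main}, with $t\ge4$. The network is then linearly solvable exactly in the characteristics of $P$, and its linear capacity elsewhere is at most $(1+3/t)/N$. With unit capacities and rate $1$, we do not know whether the logarithmic factors in Theorem \ref{thm:solv} can be removed.
\end{rem}

As in \cite{DFZ,BKL}, combining two characteristics gives a statement about non-linear codes.

\begin{cor}\label{cor:nonlin}
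For every $N\ge2$ and $\varepsilon>0$ there is a network $\NN$ with $N$ sources and finite positive capacity such that $\mathrm C(\NN)\ge(N-\varepsilon)\,\Cl^\F(\NN)$ for every finite field $\F$. No factor greater than $N$ is possible.
\end{cor}

\begin{proof}
Take $P=\emptyset$ in Theorem \ref{thm:main}. The linear capacity is at most $K(t+3)/N$ over every finite field. The network is the union of two parts that have $(Kt,1)$-solutions over $\F_2$ and $\F_3$, respectively.

For $j\ge1$, put $k=\lfloor Ktj\log_23\rfloor$ and $n=\lceil j\log_23\rceil$. The first part has a binary $(k,n)$-solution, since $k\le Ktn$. So does the second: repeat its solution $j$ times, and use injections $\{0,1\}^k\to\F_3^{Ktj}$ and $\F_3^j\to\{0,1\}^n$. Letting $j\to\infty$ gives $\mathrm C(\NN)\ge Kt$. Now take $t$ large. The last assertion is Proposition \ref{prop:time}.
\end{proof}

\noindent\textbf{Networks with few nodes.} The networks of \cite{PS} are \emph{$R$-index coding networks}. Such a network has $R$ intermediate nodes, each fed by all sources and feeding all receivers, and also some direct edges from sources to receivers. Within this class we can still reach the optimal exponent. The proof adapts the polynomial construction of \cite{LS} to a whole set of characteristics, and uses the product argument for block matrices of \cite{BC}.

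\begin{prop}\label{prop:index}
Let $P$ be a finite or co-finite set of primes, neither empty nor the set of all primes. For $N=2^L$, $L\ge2$, there is an $R$-index coding network with $N$ sources, $N$ receivers and $R=2^{O(\sqrt L\log L)}$ that has the following properties. It is scalar linearly solvable over every finite field with characteristic in $P$. Over every other finite field, its linear capacity is at most $R^2/N=N^{-1+o(1)}$.
\end{prop}

\begin{proof}
Let $\Pi$ be the finite one of $P$ and its complement, and let $m=\prod_{p\in\Pi}p$. For $p\in\Pi$, let $q_p$ be the least power of $p$ that is at least $\sqrt L$. Consider the rational polynomials
\[
f_p(s)=\binom{s-1}{q_p-1}\quad(p\in\Pi),\qquad
f_0(s)=\prod_{p\in\Pi}\binom{s/q_p-1}{\lfloor L/q_p\rfloor}.
\]
All have degree at most $m\sqrt L$ and value $\pm1$ at $0$. At an integer $s$, the value $f_p(s)$ is an integer, and by Lucas' theorem it is divisible by $p$ unless $q_p\mid s$. The value $f_0(s)$ lies in $\Z[1/m]$, and it is $0$ if $1\le s\le L$ and some $q_p$ divides $s$.

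Evaluate any of these polynomials at the Hamming distance between $x,y\in\{0,1\}^L$. Each row of the resulting matrix is a multilinear polynomial in $y$ of degree at most $m\sqrt L$. So its rational rank is at most
\[
R=\sum_{j\le m\sqrt L}\binom Lj\le(L+1)^{m\sqrt L}.
\]
Reduction modulo a prime, when it is defined, does not increase the rank.

Say that a matrix \emph{fits} a graph if its diagonal entries are nonzero and it vanishes at all pairs of distinct non-adjacent vertices. Join distinct $x,y\in\{0,1\}^L$ when some $q_p$ divides their distance. In characteristic $p\in\Pi$, the matrix of $f_p$ fits this graph. In every characteristic outside $\Pi$, the matrix of $f_0$ fits its complement. Let $G$ be this graph if $P=\Pi$, and its complement otherwise. Then a matrix of rank at most $R$ fits $G$ when $\ch\F\in P$, and one fits the complement of $G$ when $\ch\F\notin P$.

The network has a source and a receiver for each vertex. Receiver $x$ demands source $x$ and is fed directly by the sources adjacent to $x$ in $G$. If $\ch\F\in P$, the intermediate nodes emit the linear forms in a row basis of the matrix that fits $G$. Receiver $x$ computes the form in row $x$ and removes the messages that it knows.

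Let $\ch\F\notin P$, and take a linear $(k,n)$-solution. Compose the encoder with the part of each decoder that reads the intermediate nodes. This gives an $N\times N$ array of $k\times k$ blocks, of rank at most $Rn$. Its diagonal blocks are identities, and its blocks at distinct non-adjacent pairs are zero. Multiply each block by the corresponding entry of the matrix that fits the complement of $G$. The result is block diagonal and invertible, and it is a submatrix of the Kronecker product of the two matrices. Hence $Nk\le R^2n$.
\end{proof}

\end{document}
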